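# The Total Interference Needed for One-Bit Null Space Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A MIMO secondary user can learn the null space of its channel to a primary user by observing whether each transmission raises or lowers the interference. This paper asks how much interference the learning must cause in total. We assume a static channel $H$ with $n$ transmit and $r<n$ receive antennas, unit transmit power and error-free comparisons. Over channels of norm at most one, the minimax expected interference, summed over all time, is shown to be

$$\Theta\Big(r\ln\frac{n}{n-r}\Big)$$

for all $n$ and $r$. The upper bound is attained by a one-bit algorithm. The lower bound holds even if the primary user reports the interference power to any finite precision.

We also treat channels with prescribed singular values and unknown orientation. For these, the least total interference is the squared nuclear norm of $H$ divided by $n$, up to factors polylogarithmic in $r$. A one-bit algorithm attains this without knowing the singular values.

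## I. Introduction

In underlay cognitive radio, a Secondary User (SU) with several antennas can share a band with a Primary User (PU) by transmitting in the null space of the channel between them. If the PU does not cooperate and the channel is not reciprocal, the SU must find this null space by transmitting and watching the PU react. It therefore has to cause interference in order to learn how to avoid it.

Noam and Goldsmith [2] showed that a monotone function of the interference suffices for this task. In [1] they reduced the observation to one bit, which indicates whether the interference has increased. Their One-Bit Null Space Learning Algorithm (OBNSLA) is a blind version of the cyclic Jacobi technique. They bound the interference that remains after learning, and they leave the protection of the PU during learning to a separate power control mechanism. Manolakos et al. [3] extended the blind approach to tracking. Xu and Zhang [4] and Gopalakrishnan and Sidiropoulos [5] applied cutting-plane methods to beamforming with binary feedback.

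Optimization from comparisons has been studied by Jamieson et al. [6], Zhang and Li [7], Scheinberg and Xiong [8], and Richtárik and Mahran [9]. These works count the comparisons needed to reach a given accuracy, so they do not distinguish a harmful probe from a harmless one. Kotłowski and Neu [10] and Lattimore and Hao [11] do sum a quadratic loss over unit-norm probes. Their observations are adversarial or noisy, and their regret grows with the horizon. To our knowledge, the least total interference needed to learn a null space has not been determined.

This paper gives two results. The first determines the minimax total interference within absolute constants, for all antenna numbers. It is of order $r^2/n$ when $n\ge 2r$, and of order $n\ln n$ when there is only one spare antenna. The second determines it for each set of singular values, within polylogarithmic factors.

Several ingredients have earlier sources. Estimating a gradient from signs is used in [12], [7], [8], and success-driven step sizes go back to random search [13]. Our lower bounds adapt the rotation-invariance and change-of-measure arguments developed for matrix-vector queries by Braverman et al. [14] and Simchowitz et al. [15]. A simulation of scalar measurements of a Gaussian matrix by matrix-vector products appears in [16]. The second algorithm uses a power-law memory of the kind introduced by Yarotsky [17]. A query bound involving the trace of the square root of the Hessian was stated, for a different method, by Yue et al. [18]. The proofs below use only standard facts about Gaussian variables and matrices [19], [20].

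## II. The Minimum-Interference Learning Problem

Let $H\in\mathbb C^{r\times n}$, $1\le r<n$, have singular values $\sigma_1\ge\dots\ge\sigma_r$ and null space $\mathcal N(H)$. Write $\|H\|=\sigma_1$, $\|H\|_*=\sum_i\sigma_i$, and

$$G=H^*H,\qquad f(x)=\frac{x^*Gx}{\|x\|^2}.$$

We exclude the trivial case $H=0$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Gaussian vectors and rectangular matrices have independent standard complex entries unless stated otherwise.

In transmission cycle (TC) $t=1,2,\dots$, the SU sends a unit vector $\tilde x(t)$ and causes interference $f(\tilde x(t))$. Sending a nonzero vector always means sending its normalization. A *strategy* chooses $\tilde x(t)$ from $n$, $r$, private randomness and earlier feedback. We consider two kinds.

- A **one-bit strategy** learns whether $f(\tilde x(t))\ge f(\tilde x(t-1))$. This is the observation constraint of [1] with $M=1$. Any two vectors can be compared in two TCs.
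- A **digital strategy** receives, after TC $t$, a message from a countable alphabet. The message is any measurable function of $f(\tilde x(1)),\dots,f(\tilde x(t))$ specified by the strategy. This covers every $M$ in [1], as well as interference reports of any finite precision.

The *total interference* of a strategy $\mathcal A$ is

$$I(\mathcal A,H)=\mathbb E\sum_{t\ge1}f(\tilde x(t)).$$

Unit power is the normalization used by the OBNSLA. Some constraint of this kind is necessary, since exact comparisons are unchanged when all probes are scaled down.

For reference, consider one row-cyclic sweep of the OBNSLA. At the pair $(1,m)$ it sends, among other probes, an orthonormal basis of the plane spanned by columns $1$ and $m$. Column $m$ has not yet been rotated in that sweep. Every sweep therefore causes interference at least $\operatorname{tr}G$, which equals $r$ when all singular values are one.

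The following theorem gives the best possible total over all time.

**Theorem 1.** Let $1\le r<n$.

(a) There is a one-bit strategy such that, for every $H$,
$$I(\mathcal A,H)\le C\|H\|^2\,r\ln\frac n{n-r}.$$
If $H$ has rank $r$, the strategy also produces subspaces that converge almost surely to $\mathcal N(H)$.

(b) For every digital strategy there is an $H$ with $\|H\|\le1$ and
$$I(\mathcal A,H)\ge c\,r\ln\frac n{n-r}.$$

Thus, richer reports of the interference power improve the minimax value by at most a constant factor. Spare antennas help much more: the value tends to zero when $r^2/n\to0$.

A channel with rapidly decaying singular values is cheaper to learn than the worst case, as the next theorem shows.

**Theorem 2.** Let $1\le r<n$.

(a) There is a one-bit strategy such that, for every $H$,
$$I(\mathcal A,H)\le C\ln^{10}(r+1)\,\frac{\|H\|_*^2}{n}.$$
If $H$ has rank $r$, the strategy also produces subspaces that converge almost surely to $\mathcal N(H)$.

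(b) Fix $H$ and let $U$ be a Haar unitary matrix. Every digital strategy, even one that knows $H$ but not $U$, satisfies
$$\mathbb E_U\, I(\mathcal A,HU)\ge\frac cn\sum_{i=1}^r i\sigma_i^2\ge\frac{c\,\|H\|_*^2}{n(1+\ln r)}.$$

An isotropic transmission causes interference $\|H\|_F^2/n$ on average. Up to logarithmic factors, learning therefore costs as much as $\|H\|_*^2/\|H\|_F^2$ isotropic transmissions.

## III. The Low-Interference Learning Algorithm

In this section $G$ is a nonzero singular positive semidefinite matrix on $\mathbb C^N$. It may be the restriction of the channel's Gram matrix to a subspace. For a unit vector $x$, put

$$g(x)=(G-f(x)I)x\in x^\perp .$$

### A. The One-Bit Direction Search

For a unit vector $u\perp x$ and $s>0$,

$$f(x+su)-f(x-su)=\frac{4s\operatorname{Re}u^*g(x)}{1+s^2}.$$

Comparing these two vectors tells the SU whether $\operatorname{Re}u^*g(x)\ge0$. We call this a *sign test of width $s$*. Its two TCs together cause interference at most

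$$2f(x)+2s^2\|G\|. \tag{1}$$

**Proposition 3.** With at most $CN$ sign tests of any width, the SU can find a random unit vector $p\perp x$ that always satisfies
$$\operatorname{Re}p^*g(x)\ge0.98\,\|g(x)\|.$$
The law of $p$ is invariant under all unitary maps that fix $x$ and $g(x)$.

*Proof:* Draw a Haar orthonormal basis $u_1,\dots,u_{N-1}$ of $x^\perp$. Form the real-orthonormal list $u_1,iu_1,\dots,u_{N-1},iu_{N-1}$. In round $l=1,2,\dots$, pair its members, carrying over an unpaired one. Replace each pair $(p_1,p_2)$ by $p_1\cos\alpha+p_2\sin\alpha$, where $\alpha$ is within $2^{-l-2}$ of an angle maximizing the real inner product with $g(x)$. Stop when one vector remains.

Each sign test halves an arc containing a maximizing angle, so a pair needs $O(l)$ tests. Round $l$ has at most $4N2^{-l}$ pairs, so the total is $O(N)$.

Round $l$ multiplies the sum of the squared real inner products with $g(x)$ by at least $\cos^2(2^{-l-2})$. The last inner product is nonnegative, and $\prod_l\cos(2^{-l-2})\ge1-1/96$. Finally, applying to the basis a unitary map that fixes $x$ and $g(x)$ changes none of the answers. This gives the invariance. $\Box$

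### B. The Descent

Each stage uses two independent direction searches. The first sets the step length and the second sets the direction. The step length is therefore independent of the error in the direction.

**Algorithm 1.** Draw $x_1$ uniformly from the unit sphere and set $\tau_0=1/4$. For $k=1,2,\dots$:

1. Run the direction search at $x_k$ with width $\tau_{k-1}$, obtaining $p'_k$.
2. Put $\tau=\min(2\tau_{k-1},1/4)$. If $f\big((1-\tau^2)x_k-2\tau p_k'\big)<f(x_k)$, call the stage *successful* and set $\tau_k=\tau$. Otherwise set $\tau_k=\tau_{k-1}/2$.
3. Repeat step 1 with fresh randomness, obtaining $p_k$.
4. Set $x_{k+1}=(x_k-\tau_kp_k)/\sqrt{1+\tau_k^2}$.

**Theorem 4.** If $\operatorname{rank}G\le r<N$, the expected total interference of Algorithm 1 is at most
$$CN\|G\|\Big(1+\ln\frac N{N-r}\Big).$$

*Proof:* See Appendix A.

The bound does not depend on any eigenvalue gap. A small eigenvalue takes a long time to remove, but it causes correspondingly little interference in each TC.

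### C. Recovering the Whole Null Space

Algorithm 1 follows a single vector. The next lemma lets the SU measure any other direction while causing little more interference than that vector does.

**Lemma 5.** Given a unit vector $x$, called the *anchor*, and $0<\epsilon\le1/2$, there is a one-bit procedure with the following properties.

(a) Its setup, and each subsequent measurement, takes at most $C\ln(N/\epsilon)$ TCs. Every one of these TCs causes interference at most $f(x)+\epsilon\|G\|$.

(b) The setup succeeds with probability at least $1-\epsilon$. In that case there are numbers $m\in[0,f(x)]$ and $\Delta\in[c\epsilon\|G\|/N,\|G\|]$, unknown to the SU, such that measuring any unit vector $y$ returns $y^*(G-mI)y/\Delta$ with error at most $\epsilon$.

*Proof:* See Appendix B.

By polarization, a constant number of measurements gives $u^*(G-mI)y/\Delta$ with error at most $C\epsilon\|u\|\|y\|$. Hence $O(N^2)$ measurements give a Hermitian matrix $\hat G$ with

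$$\|\Delta\hat G+mI-G\|\le CN\epsilon\|G\|. \tag{2}$$

**Proposition 6.** Every one-bit strategy $\mathcal A$ has a one-bit extension whose total interference is at most $3I(\mathcal A,H)+\|H\|^2/n$. When $H$ has rank $r$, the extension produces subspaces converging almost surely to $\mathcal N(H)$.

*Proof:* Put $\epsilon_j=2^{-j}\epsilon_0$. Let $T_j=O(n^2\ln(n/\epsilon_j))$ bound the number of TCs needed for (2) with $N=n$. Choose $\epsilon_0$ so that $\sum_jT_j\epsilon_j\le1/n$.

Divide the TCs of $\mathcal A$ into consecutive intervals of lengths $T_j$. After interval $j$, choose one of its probes uniformly as the anchor and compute $\hat G$ with accuracy $\epsilon_j$. Then repeat the last probe of $\mathcal A$ and resume. The measurements cost at most $I(\mathcal A,H)+\|G\|/n$ in expectation, and the repetitions cost at most $I(\mathcal A,H)$.

By the Borel–Cantelli lemma, almost surely (2) holds for all large $j$. The span of the eigenvectors belonging to the $n-r$ smallest eigenvalues of $\hat G$ then converges to $\mathcal N(H)$. $\Box$

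*Proof of Theorem 1(a):* If $n\le2r$, apply Theorem 4 with $N=n$ and use $\ln(n/(n-r))\ge\ln2$.

If $n>2r$, run Algorithm 1 in the range of a Haar isometry $J\in\mathbb C^{n\times2r}$. Write an $n\times 2r$ Gaussian matrix as $Z=JS^{1/2}$, where $S=Z^*Z$ is independent of $J$ and $\mathbb ES=nI$. An $a\times b$ Gaussian matrix has expected squared norm at most $C(a+b)$. Jensen's inequality therefore gives

$$n\,\mathbb E\|HJ\|^2\le\mathbb E\|HJSJ^*H^*\|=\mathbb E\|HZ\|^2\le Cr\|H\|^2 .$$

Theorem 4 now gives the bound $C\|H\|^2r^2/n$, and $r/n\le\ln(n/(n-r))$. Proposition 6 completes the proof in both cases. $\Box$

## IV. Lower Bounds on the Interference

There are two obstacles to low interference. The first is that $t$ probes explore at most $t$ dimensions.

**Theorem 7.** Let the channel be $HU$, with $H$ fixed and $U$ a Haar unitary matrix. For every digital strategy and every $t$,
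$$\mathbb Ef(\tilde x(t))\ge\frac cn\sum_{i\ge2t-1}\sigma_i^2 .$$

*Proof:* Fix the private randomness. Put $m=2t-1$ and assume $m\le r$, since otherwise there is nothing to prove. Construct orthonormal vectors $e_1,\dots,e_t$ successively, by a fixed rule, so that $\tilde x(s)\in\operatorname{span}(e_1,\dots,e_s)$.

The vector $e_s$ is determined by $Ue_1,\dots,Ue_{s-1}$. Given these, $Ue_s$ is uniform on the unit sphere of their orthogonal complement. Hence $J=[Ue_1,\dots,Ue_t]$ is a Haar isometry, and $f(\tilde x(t))\ge\lambda_{\min}(J^*H^*HJ)$.

Write an $n\times t$ Gaussian matrix as $Z=JS^{1/2}$, with $S$ independent of $J$. Since $\mathbb E\|S\|\le Cn$,

$$\mathbb E\lambda_{\min}(Z^*H^*HZ)\le Cn\,\mathbb E\lambda_{\min}(J^*H^*HJ).$$

In an eigenbasis of $H^*H$, divide the rows of $Z$ into consecutive $m\times t$ blocks $Z_b$. Then

$$Z^*H^*HZ\succeq\sum_{bm\le r}\sigma_{bm}^2Z_b^*Z_b .$$

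We have $\mathbb E\lambda_{\min}(Z_b^*Z_b)\ge cm$. Indeed, this expectation is positive for every $t$, and $\lambda_{\min}(Z_b^*Z_b)/m\to(1-2^{-1/2})^2$ in probability [19]. The claim follows from $m\sum_b\sigma_{bm}^2\ge\sum_{i\ge m}\sigma_i^2$. $\Box$

*Proof of Theorem 2(b):* Sum Theorem 7 over $t$. The index $i$ occurs $\lceil i/2\rceil$ times, which gives the first inequality. The second is the Cauchy–Schwarz inequality $(\sum\sigma_i)^2\le(\sum i\sigma_i^2)(\sum1/i)$. $\Box$

The second obstacle appears when the null space is small. A random probe has a fraction $(n-r)/n$ of its power in the null space. On a suitable channel, the SU needs order $r$ TCs per doubling of this fraction.

**Theorem 8.** There is an absolute constant $C_0$ with the following property. If $n\ge C_0(n-r)$, there is a random channel with $3/5\le\sigma_r^2\le\sigma_1^2\le1$ on which every digital strategy satisfies
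$$\mathbb Ef(\tilde x(t))\ge\frac14\qquad\text{for all }t\le c\,r\ln\frac n{n-r}.$$

*Proof:* See Appendix C.

*Proof of Theorem 1(b):* If $n\ge C_0(n-r)$, sum Theorem 8 over $t$. Otherwise $\ln(n/(n-r))\le r/(n-r)\le C_0r/n$, and Theorem 2(b) with all $\sigma_i=1$ gives the claim. $\Box$

## V. Channels with Unequal Singular Values

To prove Theorem 2(a), the SU works in subspaces of increasing dimension and lowers the interference of its anchor by inverse iteration. This requires a linear solver whose cost is governed by the sum of the square roots of the eigenvalues.

**Lemma 9.** Let $A\succeq I$ be Hermitian with $\operatorname{tr}A^{1/2}\le T$, where $T\ge3$, and let $0<\epsilon\le cT^{-2}$. Suppose that an evaluation returns $u^*Ay$, for any unit $u$ and any $y$, with error at most $\epsilon\|y\|$. The error may depend on the query and on the past.

Given $T$, $\epsilon$ and $b$, a randomized algorithm uses a predetermined number $O(T\ln^4T\,\ln(1/\epsilon))$ of evaluations and returns $y$ with
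$$\mathbb E\|y-A^{-1}b\|\le CT^2\epsilon\|b\|.$$

*Proof:* See Appendix D.

Up to logarithmic factors, stage $j$ of the resulting strategy lasts $2^j$ TCs and causes interference $2^{-j}\|H\|_*^2/n$ in each of them. After $O(\ln(r+1))$ stages, the anchor is weak enough for the SU to measure the whole restricted matrix.

*Proof of Theorem 2(a):* See Appendix E.

## VI. Summary and Future Research

For static channels of norm at most one, unit power and exact comparisons, the minimax total interference of null space learning has order $r\ln(n/(n-r))$. One-bit feedback attains this order, and no finite-precision report of the interference power improves it. For prescribed singular values, the answer is $\|H\|_*^2/n$ up to polylogarithmic factors.

The exponent in Theorem 2(a) has not been optimized. At least one logarithm is necessary, by Theorem 8 with $r=n-1$. The exact order for each set of singular values remains open.

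The upper bounds rely on the PU responding to very small changes of interference, especially in Lemma 5. They also do not minimize the learning time. It would be useful to know how the total interference depends on the resolution of the PU's response and on a deadline for learning.

## Appendix A: Proof of Theorem 4

Write $f_k=f(x_k)$ and $g_k=g(x_k)$. Let $P$ be the orthogonal projection onto $\mathcal N(G)$.

*The step length.* In stage $k$, put $b=\operatorname{Re}p_k'^*g_k\ge0.98\|g_k\|$ and $d=f(p_k')-f_k$. Expanding the quadratic form shows that the stage is successful exactly when

$$\tau d<(1-\tau^2)b. \tag{3}$$

In that case $f_k\ge\tau b$. Otherwise $b>0$, and (3) gives $f(p_k')=d+f_k<b/\tau$. Then $f_kf(p'_k)<b^2$, contradicting the Cauchy–Schwarz inequality for $G$. Thus

$$f_k\ge0.98\,\tau_k\|g_k\|\quad\text{in a successful stage.} \tag{4}$$

We next show that in every stage

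$$\|g_k\|\le5\tau_k\|G\|. \tag{5}$$

In an unsuccessful stage, (3) fails, so $b\le\frac{16}{15}\tau\|G\|$. Since $\tau\le4\tau_k$, this gives (5). If $\tau_k=1/4$, then (5) follows from $\|g_k\|\le\|G\|$.

In the remaining case, $k\ge2$ and $\tau_k=2\tau_{k-1}$. Since $\|g_k\|=\min_\lambda\|(G-\lambda I)x_k\|$, induction gives

$$\|g_k\|\le\|(G-f_{k-1}I)x_k\|\le\|g_{k-1}\|+\tau_{k-1}\|G\|\le3\tau_k\|G\| .$$

*The null component.* Condition on everything through step 2 of stage $k$, and suppose $Px_k\ne0$. Note that $Pg_k=-f_kPx_k$.

If $g_k\neq0$, write $p_k=\rho g_k/\|g_k\|+p^\perp$, where $p^\perp\perp x_k,g_k$ and $\operatorname{Re}\rho\ge0.98$. Then

$$P(x_k-\tau_kp_k)=\Big(1+\frac{\rho\tau_kf_k}{\|g_k\|}\Big)Px_k-\tau_kPp^\perp .$$

By Proposition 3, multiplying $p^\perp$ by a phase preserves the law of $(\rho,p^\perp)$. For any vectors $a$ and $a'$, the function $z\mapsto\ln\|a+za'\|$ is subharmonic. Averaging over the phase therefore gives

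$$\mathbb E\ln\|Px_{k+1}\|^2\ge\ln\|Px_k\|^2+\Gamma_k-\tau_k^2,\qquad \Gamma_k=2\ln\Big(1+\frac{0.98\,\tau_kf_k}{\|g_k\|}\Big). \tag{6}$$

If $g_k=0$, then $f_k=0$ and the stage is unsuccessful. Averaging over the phase of $p_k$ gives (6) with $\Gamma_k=0$.

By (5), $\Gamma_k\ge f_k/(4\|G\|)$ in every stage. By (4) and $\tau_k\le1/4$, a successful stage also has

$$\Gamma_k\ge2\ln(1+0.96\tau_k^2)\ge1.8\tau_k^2 .$$

*The potential.* Put $\Psi_k=-\ln\|Px_k\|^2+\tau_{k-1}^2/2\ge0$. By (6), the conditional mean of $\Psi_{k+1}-\Psi_k$ is at most

$$-\Gamma_k+\tfrac32\tau_k^2-\tfrac12\tau_{k-1}^2\le-\tfrac1{10}(\Gamma_k+\tau_k^2).$$

In a successful stage this follows from $\Gamma_k\ge1.8\tau_k^2$. In an unsuccessful stage it follows from $\tau_{k-1}=2\tau_k$.

The variable $\|Px_1\|^2$ has a beta distribution, and

$$\mathbb E\big[-\ln\|Px_1\|^2\big]=\sum_{j=\operatorname{rank}P}^{N-1}\frac1j\le1+\ln\frac N{N-r}.$$

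By induction $\mathbb E\Psi_k<\infty$, so $Px_k\ne0$ almost surely, as was supposed. Summing over $k$ gives

$$\mathbb E\sum_{k\ge1}\Big(\frac{f_k}{4\|G\|}+\tau_k^2\Big)\le10\,\mathbb E\Psi_1 .$$

The two probes in step 2 cause interference at most $3f_k+32\tau_{k-1}^2\|G\|$. Together with (1), this shows that stage $k$ causes at most $CN(f_k+\tau_{k-1}^2\|G\|)$. The theorem follows. $\Box$

## Appendix B: Proof of Lemma 5

We use the inequality $|f(y)-f(y')|\le2\|G\|\|y-y'\|$ for unit vectors. With $c$ sufficiently small, put

$$\delta=c\epsilon/N,\qquad s=c\epsilon,\qquad h=\delta s^2/100 .$$

Let $\eta$ be the largest number of the form $2^{-j}\pi/2$ that does not exceed $c\epsilon h^2$. Then $\ln(1/\eta)=O(\ln(N/\epsilon))$.

*A reference circle.* Draw $w$ uniformly from the unit sphere of $x^\perp$, and let $z(\alpha)=x\cos\alpha+w\sin\alpha$. Then

$$f(z(\alpha))=m+\Delta\sin^2(\alpha-\alpha_0),$$

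where $0\le m\le f(x)$, $0\le\Delta\le\|G\|$ and $|\alpha_0|\le\pi/2$. If $D$ is the compression of $G-f(x)I$ to $x^\perp$, then

$$\Delta^2=(w^*Dw)^2+4(\operatorname{Re}w^*g(x))^2 .$$

Since $G$ is singular, $\|G-f(x)I\|\ge\|G\|/2$. Hence $\max(\|D\|,\|g(x)\|)\ge\|G\|/4$.

Represent $w$ as a normalized Gaussian vector, and let $t\le1/2$. If $D\ne0$, then $w^*Dw/\|D\|=\pm(X+R)/(X+S)$. Here $X$ is a standard exponential variable independent of $(R,S)$, with $|R|\le S$ and $\mathbb ES\le N$. The inequality $|X+R|\le t(X+S)$ forces $X\le3S$, and hence $|X+R|\le4tS$. Its probability is therefore at most $8Nt$.

If $g(x)\ne0$, conditioning on all real coordinates except the one along $g(x)$ gives $\Pr(|\operatorname{Re}w^*g(x)|\le t\|g(x)\|)\le C\sqrt N\,t$. Taking $t=4\delta$ shows that $\Delta\ge\delta\|G\|$ with probability at least $1-\epsilon$. This is the event on which the setup succeeds.

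*Setup.* Suppose $\Delta>0$. Comparing $z(\alpha-\eta)$ with $z(\alpha+\eta)$ tells whether $\sin2(\alpha-\alpha_0)\ge0$. After this test at $\alpha=0$, and a change of sign of $w$ if needed, we may take $\alpha_0\in[0,\pi/2]$. For $0<\alpha<\pi/2$, the test then tells whether $\alpha\ge\alpha_0$.

Test $\eta,2\eta,4\eta,\dots$ until $\alpha\ge\alpha_0$ or $\alpha=\pi/2$. Then bisect to obtain $\hat\alpha$ within $\eta$ of $\alpha_0$. All tested angles lie in $[0,\max(\eta,2\alpha_0)]$, and $f(z(\alpha))\le f(x)$ on $[0,2\alpha_0]$. Every setup probe therefore has interference at most $f(x)+C\eta\|G\|$.

If $\Delta=0$, the same bound is immediate, and we may define $\alpha_0=\hat\alpha$.

*Measurement.* Let $z=z(\hat\alpha+s)$. When the setup succeeds, put $F=(f-m)/\Delta$. For $0\le\beta\le2s$, the value $F(z(\hat\alpha+\beta))$ is within $\eta$ of the known number $\sin^2\beta$.

A unit vector $y'$ within $2h$ of $z$ satisfies $|F(y')-F(z)|\le s^2/25$, so $F(y')\in[0,\sin^22s]$. Bisection in $\beta$, comparing $y'$ with $z(\hat\alpha+\beta)$, determines $F(y')$ within $2\eta$.

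The quadratic form $q(y)=\|y\|^2F(y)=y^*(G-mI)y/\Delta$ satisfies

$$q(y)=\frac{q(z+hy)+q(z-hy)-2q(z)}{2h^2}.$$

Three bisections thus give $q(y)$, for a unit vector $y$, with error at most $C\eta/h^2\le\epsilon$.

Whether or not the setup succeeds, every measurement probe lies within $Cs$ of $z(\alpha_0)$. Its interference is therefore at most $f(x)+\epsilon\|G\|$. $\Box$

## Appendix C: Proof of Theorem 8

Put $N=r+1$ and $k=n-r$. Taking $C_0$ large ensures that $N$ and $N/k$ are large.

*The channel.* Give the $N\times N$ Hermitian matrices the inner product $\langle A,B\rangle=\operatorname{tr}AB$. Let $\varphi(W)\propto\exp(-50N\|W\|_F^2)$ be a Gaussian density. Under it, $\|W\|\to1/5$ in probability [19]. The convex set $\Omega=\{\|W\|<1/4\}$ therefore has probability at least $1/2$.

Draw $W$ from $\varphi$ conditioned on $\Omega$, and draw an independent uniform unit vector $v$. Define

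$$s(W)=\frac1{v^*(I+W)^{-1}v},\qquad M=W-s(W)vv^*,\qquad G'=I+M .$$

Then $3/4\le s\le5/4$, and $G'$ has the unit null vector $u\propto(I+W)^{-1}v$. By interlacing, its other eigenvalues lie in $[3/4,5/4]$. Also

$$|u^*v|\ge3/5,\qquad \|\nabla s\|_F=s^2\|(I+W)^{-1}v\|^2=|u^*v|^{-2}<3 . \tag{7}$$

Let $J\in\mathbb C^{n\times N}$ be an independent Haar isometry and put $G=JG'J^*$. We work with this matrix and multiply it by $4/5$ at the end.

*Linear observations.* Fix $J$ and the private randomness, and put $\xi_t=J^*\tilde x(t)$. Then

$$f(\tilde x(t))=\|\xi_t\|^2+\langle\xi_t\xi_t^*,M\rangle .$$

For a horizon $T<N^2$, construct orthonormal Hermitian matrices $A_0=I/\sqrt N,A_1,\dots,A_T$ successively, so that $\xi_t\xi_t^*\in\operatorname{span}(A_0,\dots,A_t)$. For $t\ge1$, the matrix $A_t$ is traceless and is determined by the first $t-1$ messages. Put

$$Q_t=N\sum_{i\le t}(v^*A_iv)^2 ,$$

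so that $Q_0=1$. Let $j_q$ be the first index with $Q_j>q$, or $T+1$ if there is none.

Let $\mathbb P$ denote the true law. Let $\mathbb P_0$ be the law obtained when $M$ is replaced by an unconditioned $W\sim\varphi$, with the feedback functions extended arbitrarily to negative arguments. Under $\mathbb P_0$, the messages are independent of $v$.

*Change of measure.* Let $1\le q\le N/36$, and let $E$ be an event determined by $v$ and the first $j_q-1$ messages. We claim that

$$\mathbb P(E)\le6e^{157q}\,\mathbb P_0(E)^{1/2}. \tag{8}$$

Fix $v$ and one possible string of $j_q-1$ messages. They determine $\mathcal L=\operatorname{span}\{A_i:i<j_q\}$. The string occurs exactly when the projection $\Pi_{\mathcal L}M$ lies in a certain Borel set $\mathcal B$.

Put $a=\Pi_{\mathcal L}(vv^*)$, so that $\|a\|_F\le\sqrt{q/N}\le1/6$. By (7), the map $\Theta(W)=W-s(W)a$ is injective on $\Omega$. Its Jacobian determinant is $1-\langle\nabla s,a\rangle\ge1/2$. Moreover,

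$$\Pi_{\mathcal L}\Theta(W)=\Pi_{\mathcal L}M,\qquad \varphi(W)\le\varphi(\Theta(W))\,e^{125N|\langle a,\Theta(W)\rangle|}.$$

A change of variables gives

$$\mathbb P(\Pi_{\mathcal L}M\in\mathcal B\mid v)\le4\,\mathbb E_0\big[e^{125N|\langle a,W\rangle|}\,\mathbf 1\{\Pi_{\mathcal L}W\in\mathcal B\}\mid v\big].$$

Sum over the countably many strings and integrate over $v$. We obtain

$$\mathbb P(E)\le4\,\mathbb E_0\big[e^{125|X|}\mathbf 1_E\big],\qquad X=N\sum_{i<j_q}(v^*A_iv)\langle A_i,W\rangle .$$

Under $\mathbb P_0$, the variables $\langle A_i,W\rangle$ are independent centered real Gaussians of variance $1/(100N)$, independent of $v$. Each coefficient in $X$, including the indicator of $i<j_q$, is determined by $v$ and the preceding variables. The conditional variances sum to at most $q/100$. Hence $\mathbb E_0e^{250|X|}\le2e^{313q}$, and the Cauchy–Schwarz inequality gives (8).

*One block of observations.* Let $D_1,\dots,D_B$ be fixed orthonormal traceless Hermitian matrices, and put $R^2=\sum_i(v^*D_iv)^2$. Let $p\ge2$.

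For traceless Hermitian $D$ and Gaussian $z$, hypercontractivity [20] gives $\|z^*Dz\|_{L^p}\le p\|D\|_F$. The length and direction of $z$ are independent, so $\|v^*Dv\|_{L^p}\le p\|D\|_F/N$. Apply this to $D=\sum_i\gamma_iD_i$, with independent real standard Gaussians $\gamma_i$. We get

$$c\sqrt p\,\|R\|_{L^p}\le\Big\|\sum_i\gamma_i\,v^*D_iv\Big\|_{L^p}\le\frac pN\sqrt{B+p}.$$

Take $p=400q$ and use Markov's inequality. There is then an absolute constant $c_0\le1/36$ such that

$$\Pr(NR^2>q/2)\le e^{-400q}\qquad\text{if }B\le c_0N\text{ and }1\le q\le c_0N. \tag{9}$$

*Growth of the overlap.* Put $B=\lfloor c_0N\rfloor$. Let $\ell$ be the largest integer with $2^\ell\le\min(c_0,10^{-4})N/k$, and take $T=\ell B$. Then $c\,r\ln(n/k)\le T<N^2$.

For $1\le l\le\ell$, consider the event

$$E_l=\{Q_{(l-1)B}\le2^{l-1},\ Q_{lB}>2^l\}.$$

With $q=2^l$, it is determined by $v$ and the first $j_q-1$ messages. By (9), $\mathbb P_0(E_l)\le e^{-400q}$. By (8), $\mathbb P(E_l)\le6e^{-43q}$. If none of these events occurs, then $Q_T\le2^\ell$.

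Now take $q=2^\ell$ and $t\le T$. The event $\{Q_t\le q,\ N|\xi_t^*v|^2>800q\}$ also satisfies the condition for (8). Its $\mathbb P_0$-probability is at most $e^{-400q}$, because $\Pr(N|v_1|^2>y)\le e^{-y/2}$. Adding these bounds, and averaging over $J$ and the private randomness, gives

$$\mathbb P\big(|\tilde x(t)^*Jv|^2>0.08/k\big)\le0.01 . \tag{10}$$

*From one vector to the null space.* Let $P$ project onto $\mathcal N(G)$. Condition on $W$, $v$, the private randomness and the restriction of $J$ to $u^\perp$. These determine $G$ and $x=\tilde x(t)$. The vector $w=Ju$ remains uniform on the unit sphere of the $k$-dimensional space $\mathcal N(G)$.

We have $x^*Jv=(u^*v)\,x^*w+\beta$, where $\beta$ is fixed by the conditioning. With probability at least $1/2$, $|x^*w|^2\ge\|Px\|^2/(2k)$. By the symmetry $w\mapsto-w$ and (7), it follows that with probability at least $1/4$,

$$|x^*Jv|^2\ge\frac{9\|Px\|^2}{50k}.$$

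When $\|Px\|^2\ge1/2$, the right side is at least $0.09/k$. Thus (10) gives $\mathbb P(\|Px\|^2\ge1/2)\le0.04$. Outside this event, $f(x)\ge3/8$.

After multiplying $G$ by $4/5$, we have $\mathbb Ef(\tilde x(t))\ge0.96\cdot\frac38\cdot\frac45>\frac14$. The rescaled matrix has rank $r$ and nonzero eigenvalues in $[3/5,1]$, so it equals $H^*H$ for a channel of the required kind. $\Box$

## Appendix D: Proof of Lemma 9

Let $a_1,\dots,a_d$ be the eigenvalues of $A$. Then $d\le T$ and $1\le a_i\le T^2$. With a small absolute constant $c_1$, put

$$\kappa=\frac1{2\ln T},\qquad\theta=2-\kappa,\qquad h=\Big(\frac{c_1\kappa^2}T\Big)^\theta,\qquad\omega_i=(ha_i)^{1/\theta}.$$

Since $a_i^{1/\theta}\le2\sqrt{a_i}$, we have

$$\omega_i\ge c_1\kappa^2/T,\qquad\sum_i\omega_i\le2c_1\kappa^2,\qquad ha_i\le1/8 . \tag{11}$$

*The iteration.* Define $k_j$ by $\sum_{j\ge1}k_jz^j=hz(1-z)^{-\theta}$. Starting from $y_0$, set

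$$y_t=y_0+\sum_{s<t}k_{t-s}\hat\rho_s,\qquad \rho_t=b-Ay_t .$$

Here $\hat\rho_s$ is the computed value of $d\,u_su_s^*\rho_s$, where $u_s$ is a fresh uniform unit vector. It needs one evaluation.

Write $\hat\rho_s=\rho_s+\xi_s+e_s$, where $e_s$ is due to the evaluation error. Since $y_s=A^{-1}(b-\rho_s)$,

$$\|e_s\|\le d\epsilon(\|b\|+\|\rho_s\|).$$

The $\xi_s$ are martingale differences. In an eigenbasis of $A$, each coordinate of $\xi_s$ has conditional second moment at most $2\|\rho_s\|^2$. This follows from the Cauchy–Schwarz inequality, because a coordinate of a uniform unit vector has fourth absolute moment at most $2/d^2$.

Let $\Xi_i$ and $E_i$ be the generating functions of the $i$th coordinates of $\xi_s$ and $e_s$. The generating function of the $i$th coordinate of $\rho_t$ is then $\rho_{0,i}\Phi_i-\Psi_i(\Xi_i+E_i)$, where

$$\Phi_i=\frac{(1-z)^{\theta-1}}{(1-z)^\theta+ha_iz},\qquad\Psi_i=\frac{ha_iz}{(1-z)^\theta+ha_iz}.$$

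*The denominator.* For $|z|\le1$ and $0<\lambda\le1/8$, we claim that

$$|(1-z)^\theta+\lambda z|\ge c\kappa\,(|1-z|^\theta+\lambda). \tag{12}$$

If $|1-z|\ge1/2$, the first summand has modulus at least $2\lambda$, and (12) follows. The case $z=1$ is immediate.

Otherwise $|z|\ge1/2$, and by symmetry we may assume $\operatorname{Im}z\ge0$. Put $\alpha=\arg z\le\pi/6$ and $\beta=-\arg(1-z)$. In the triangle with vertices $0,1,z$, the condition $|z|\le1$ gives $\alpha+2\beta\le\pi$. The angle between the two summands is therefore

$$\alpha+\theta\beta\le\pi-\tfrac\kappa2(\pi-\alpha)\le\pi-\kappa .$$

The modulus of their sum is at least $\sin(\kappa/2)$ times the sum of their moduli. This proves (12).

Consequently $\Phi_i$ and $\Psi_i$ are bounded and analytic in the unit disc. Integrate over the unit circle using (12), splitting at $|1-z|=\omega_i$. Since $3/2\le\theta\le2$, this gives

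$$\|\Phi_i\|_2^2\le\frac C{\kappa^2\omega_i},\qquad\|\Psi_i\|_2^2\le\frac{C\omega_i}{\kappa^2},\qquad\|\Psi_i\|_\infty\le\frac C\kappa .$$

*Contraction.* Fix $y_0$ and put $S^2=\sum_{t<K}\mathbb E\|\rho_t\|^2$, which is finite. Parseval's identity, the orthogonality of martingale differences and the triangle inequality give

$$S\le\frac C\kappa\Big[\frac{\|\rho_0\|}{\min_i\sqrt{\omega_i}}+\Big(\sum_i\omega_i\Big)^{1/2}S+d\epsilon\big(\sqrt K\|b\|+S\big)\Big].$$

By (11) and $d/\kappa\le T^2$, the coefficient of $S$ on the right is at most $1/2$ when $c_1$ and $T^2\epsilon$ are small. Hence

$$S\le C\kappa^{-2}\sqrt T\,\|\rho_0\|+CT^2\epsilon\sqrt K\,\|b\| .$$

Take $K=\lceil C'T\kappa^{-4}\rceil$ with $C'$ large, and choose $t<K$ uniformly. Then

$$(\mathbb E\|\rho_t\|^2)^{1/2}\le\tfrac12\|\rho_0\|+CT^2\epsilon\|b\| .$$

Start at $y_0=0$ and repeat this procedure $\lceil\log_2(1/\epsilon)\rceil$ times, each time from the chosen $y_t$. The final residual has $L^2$ norm at most $CT^2\epsilon\|b\|$. The lemma follows from $\|A^{-1}\|\le1$. $\Box$

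## Appendix E: Proof of Theorem 2(a)

*The subspaces.* Put $N=r+1$, $L=\ln N$, $j_*=\lceil2\log_2N\rceil$ and $d_j=\min(2^j,N)$. Draw a Haar isometry $J\in\mathbb C^{n\times N}$, and let $J_d$ consist of its first $d$ columns.

If $v_i$ are the right singular vectors of $H$, then $\|HJ_d\|_*\le\sum_i\sigma_i\|J_d^*v_i\|$. Minkowski's inequality gives $\mathbb E\|HJ_d\|_*^2\le d\|H\|_*^2/n$. Therefore

$$\nu=\max_{0\le j\le j_*}\frac{\|HJ_{d_j}\|_*^2}{d_j}\qquad\text{satisfies}\qquad\mathbb E\nu\le CL\,\frac{\|H\|_*^2}n . \tag{13}$$

Condition on $J$ and work in its range. From now on $G=J^*H^*HJ$, which is singular and almost surely nonzero. Let $G_j$ be its leading $d_j\times d_j$ block, and put $\mu_j=4\nu2^{-j}$. The SU does not know $\nu$ or $\mu_j$.

We have $\nu/N\le\|G\|\le N\nu$. For $j\le j_*$,

$$\mu_j\ge\|G\|/N^3,\qquad\operatorname{tr}G_j^{1/2}\le2^{j-1}\sqrt{\mu_j},\qquad\lambda_{\min}(G_j)\le\mu_j/4 . \tag{14}$$

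For the last inequality, use $\lambda_{\min}(G_j)\le(\operatorname{tr}G_j^{1/2}/d_j)^2$ if $d_j=2^j$, and singularity if $d_j=N$.

*The stages.* Put $q=\lceil C_1L\rceil$ and $\epsilon=N^{-C_2}$. We choose $C_1$ large first, and then $C_2$. The initial anchor $x_0$ is the first coordinate vector, so $f(x_0)\le\mu_0$. For $j=1,\dots,j_*$, the SU proceeds as follows.

1. Set up Lemma 5 at $x_{j-1}$ with accuracy $\epsilon$.
2. For each power of two $\lambda\in[N^{-3},CN^2/\epsilon]$, consider
$$A=3I+\frac{G_j-mI}{\lambda\Delta}.$$
Draw a uniform unit vector $y_0\in\mathbb C^{d_j}$. Apply the algorithm of Lemma 9 successively $q$ times, with $T=3\cdot2^j$ and evaluation accuracy $CN^3\epsilon$, to approximate $A^{-q}y_0$.
3. Normalize the nonzero results, and measure them and $x_{j-1}$ by Lemma 5. Let $x_j$ be the vector with the smallest measured value.

We claim that if $f(x_{j-1})\le\mu_{j-1}$, then $f(x_j)\le\mu_j$ except with probability $O(N^{-6})$.

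Suppose that the setup succeeds. One of the values of $\lambda$ then satisfies $\mu_j\le\lambda\Delta<2\mu_j$. Since $m\le2\mu_j$, for this value

$$A=\frac{G_j}{\lambda\Delta}+\beta I,\qquad1\le\beta\le3 .$$

By (14), $A\succeq I$ and $\operatorname{tr}A^{1/2}\le T$, so Lemma 9 applies. The smallest eigenvalue of $A$ is at most $4$. Every eigenvalue of $G_j$ above $\mu_j/2$ gives an eigenvalue of $A$ that exceeds the smallest one by a factor of at least $33/32$.

Except with probability $N^{-6}$, the squared component of $y_0$ along a fixed lowest eigenvector is at least $N^{-7}$. In that case, for $C_1$ large,

$$\|A^{-q}y_0\|\ge4^{-q}N^{-4},\qquad f(A^{-q}y_0)\le\frac{\mu_j}2+\|G\|N^7\Big(\frac{32}{33}\Big)^{2q}\le0.6\,\mu_j .$$

Since $\|A^{-1}\|\le1$ and $T\le6N^2$, the expected distance between the computed vector and $A^{-q}y_0$ is at most $(1+CN^7\epsilon)^q-1$. For $C_2$ large, Markov's inequality makes this distance at most $4^{-q}N^{-7}/20$, except with probability $N^{-6}$.

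The normalized vectors then differ by at most $N^{-3}/10$. By (14), the computed vector has $f\le0.8\mu_j$. The selection in step 3 loses at most $2\epsilon\|G\|\le0.2\mu_j$, which proves the claim.

*Their interference.* Every anchor has $f\le\|G\|\le N\nu$. By the claim and a union bound,

$$\mathbb Ef(x_j)\le\mu_j+CLN^{-5}\nu\le C\mu_j .$$

Stage $j$ tries $O(L)$ values of $\lambda$, with $O(L)$ solves for each. A solve uses $O(2^jL^5)$ evaluations, and an evaluation takes $O(L)$ TCs. The stage therefore lasts $O(2^jL^8)$ TCs. By Lemma 5(a), its expected interference is $O(\nu L^8)$. All stages together cause $O(\nu L^9)$.

*The remaining time.* In round $i=1,2,\dots$, compute the estimate (2) at the current anchor with accuracy $\epsilon_i=2^{-i}N^{-6}$. Take a lowest eigenvector of $\hat G$ as the next anchor. By (2) and the failure probability in Lemma 5, its expected interference is at most

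$$CN\epsilon_i\|G\|\le C2^{-i}N^{-4}\nu .$$

Round $i$ lasts $O(N^2(i+L))$ TCs, and the anchor of round 1 has $\mathbb Ef\le C\nu/N^2$. By Lemma 5(a), all rounds together cause expected interference $O(L\nu)$.

Averaging over $J$ and using (13) gives the bound $CL^{10}\|H\|_*^2/n$. Proposition 6 adds the recovery of the whole null space. $\Box$
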